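\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{\bf Optimal parallel iterative methods for inverse strongly monotone variational inequalities in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We propose a parallel iterative method for inverse strongly monotone variational inequalities on a bounded convex set which needs no assumption on the Banach space. After $n$ evaluations the gap is $O(1/\log n)$ for one inequality, and the mean gap is $O(1/\sqrt{\log n})$ for a consistent system. Both rates are optimal: in $\ell^1$ and $L^1$ no method improves them, even with randomization and any finite number of processors. A polynomial rate is possible exactly in superreflexive spaces. We also determine how far inverse strong monotonicity can be weakened. The condition $\ip{Ax-Ay}{x-y}\ge\psi(\|Ax-Ay\|)$ guarantees approximate solutions in all Banach spaces if and only if $\psi(t)$ is not $O(t^3)$ as $t\to0$.
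\end{abstract}

\section{Introduction}

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and a mapping $A:C\to E^*$. We write $VI(A,C)$ for the set of points $z\in C$ satisfying the variational inequality
\begin{equation}\label{eq:VI}
\ip{Az}{y-z}\ge0,\quad\forall y\in C.
\end{equation}
Iiduka and Takahashi \cite{IT} extended the projection method for \eqref{eq:VI} beyond Hilbert spaces under three conditions:
\begin{itemize}
\item[(V1)] $A$ is $\alpha$-inverse strongly monotone, i.e., $\ip{Ax-Ay}{x-y}\ge\alpha\|Ax-Ay\|^2$ on $C$.
\item[(V2)] $VI(A,C)$ is nonempty.
\item[(V3)] $\|Ay\|\le\|Ay-Az\|$ whenever $y\in C$ and $z\in VI(A,C)$.
\end{itemize}

\begin{theorem}[\cite{IT}]
Suppose that $E$ is $2$-uniformly convex with constant $1/c$ and uniformly smooth, that its duality mapping $J$ is weakly sequentially continuous, and that {\rm(V1)--(V3)} hold. If $\lambda_n\in[a,b]\subset(0,c^2\alpha/2)$ and $\Pi_C$ is the generalized projection, then the iterates $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ converge weakly to a solution of \eqref{eq:VI}.
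\end{theorem}

Zegeye and Shahzad \cite{ZS} obtained strong convergence by adding a hybrid step. Anh and Hieu \cite{AH} treated systems of $M$ such inequalities, together with equilibrium and fixed point problems. Their methods start each iteration with the parallel step
\[
\left\{\begin{array}{l}
y_n^i=\Pi_CJ^{-1}(Jx_n-\lambda_nA_ix_n),\quad i=1,\ldots,M,\\
i_n=\arg\max_i\|y_n^i-x_n\|,
\end{array}\right.
\]
and end it with a shrinking projection. All these results require $2$-uniform convexity.

Known rates of convergence also depend on geometry. Halpern's iteration has the rate $O(1/n)$ under (V1) in Hilbert spaces \cite{D}. Mirror-prox and its variants need a strongly or uniformly convex distance-generating function \cite{N04,VB}. The projection-free methods of Juditsky and Nemirovski \cite{JN} use a proximal setup on an auxiliary space. For the Frank--Wolfe iteration, Hough \cite{H} recently obtained the rate $O(1/n)$ under (V1) when $C$ is a strongly convex set.

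It is therefore natural to ask whether (V1) can be used without any geometry, for instance in $\ell^1$, $L^1$ or $C[0,1]$. Two classical facts point in opposite directions. If $A$ is a gradient, the Frank--Wolfe method works in every normed space \cite{DH}. If $A$ is only monotone and Lipschitz continuous, there may be no approximate solutions at all: Gossez's operator $(Ax)_j=\sum_{i>j}x_i-\sum_{i<j}x_i$ (see \cite{G}) satisfies $\sup_{y\in C}\ip{Ax}{x-y}=1$ at every point of the simplex $C$ of $\ell^1$.

In this paper we show that (V1) alone is enough, and we find the exact cost of removing the geometry. For bounded $C$ we study two methods.

\medskip\noindent{\bf Method A.} Given $\alpha$-inverse strongly monotone mappings $A_1,\ldots,A_M$, put $A=\frac1M\sum_iA_i$. For nonempty convex $K\subset C$ define the procedures $H_k(K)$, and then the iterates $x_k$, by
\begin{equation}\label{eq:A}
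\left\{\begin{array}{l}
H_0(K):\ \text{choose }a\in K,\text{ compute }A_1a,\ldots,A_Ma\text{ in parallel, and return}\\
\qquad\qquad s\in K\text{ with }\ip{Aa}{s}\le\inf_{y\in K}\ip{Aa}{y}+(\diam K)^2/(7\alpha),\\[2pt]
H_{k+1}(K):\ \text{compute }x=H_k(K)\text{ and return }H_k\big(\tfrac12x+\tfrac12K\big),\\[2pt]
x_0=H_0(C),\quad x_{k+1}=H_k\big(\tfrac12x_k+\tfrac12C\big),\quad k\ge0.
\end{array}\right.
\end{equation}

\noindent{\bf Method B.} Given one continuous mapping $A$, let
\begin{equation}\label{eq:B}
\left\{\begin{array}{l}
x_0\in C,\quad K_0=\{x_0\},\\
s_n\in C\text{ with }\ip{Ax_n}{s_n}\le\inf_{y\in C}\ip{Ax_n}{y}+1/(n+1),\\
K_{n+1}=\conv(K_n\cup\{s_n\}),\\
x_{n+1}\in VI(A,K_{n+1}),\quad n\ge0.
\end{array}\right.
\end{equation}

Every set that occurs in Method A is a homothetic copy of $C$. Hence $x_k$ costs $n=2^k$ parallel evaluations and $n$ approximate minimizations of a linear functional over $C$. No duality mapping, projection or step size is involved. Method B is the simplicial decomposition method of Lawphongpanich and Hearn \cite{LH}, which we use under a condition weaker than (V1). Our results are the following.
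\begin{itemize}
\item In every Banach space, Method A has the rate $O(1/\log n)$ for one inequality and $O(1/\sqrt{\log n})$ for a consistent system (Theorem \ref{thm:A}). Condition (V3) is not needed, and for one inequality neither is (V2).
\item Both rates are optimal in $\ell^1$ and $L^1$ among all parallel and randomized methods, even under (V1)--(V3) (Theorem \ref{thm:lower}). In any Banach space, either a polynomial rate is attainable or nothing better than $1/\log^2n$ is (Corollary \ref{cor:main}).
\item The square in (V1) can be replaced by any power $r\in[2,3)$, but not by the cube, if one only asks that the gap tend to zero (Theorem \ref{thm:B}).
\end{itemize}

Several ideas come from earlier work. Subproblems on contracted copies of $C$ are used by Doikov and Nesterov \cite{DN} for convex minimization. Recursions which multiply the running time to gain a little accuracy appear in Robinson's analysis of fictitious play \cite{Ro} and in recent work on swap regret \cite{DDFG,PR}. Revealing one hidden functional per round is the scheme of Nemirovski \cite{N94} and of Diakonikolas and Guzm\'an \cite{DG} for convex minimization. Their hard instances are gradients and so cannot give logarithmic lower bounds under (V1); we replace them by the mapping of Lemma \ref{lem:c}. Our use of Ramsey's theorem in Section \ref{sec:B} follows \cite{BS,ALMM}.

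Section \ref{sec:prelim} contains definitions and known results. Method A is analyzed in Section \ref{sec:A}, and its optimality is proved in Section \ref{sec:lower}. Section \ref{sec:B} treats Method B, and Section \ref{sec:example} gives the example which shows that the cube is critical.

\section{Preliminaries}\label{sec:prelim}

We denote the closed unit ball of $E$ by $B$, and use $\|\cdot\|$ for the norms of both $E$ and $E^*$.

\begin{definition}
The \emph{gap} of $A$ on a bounded convex set $K\subset C$ at $x\in K$ is
\[
\Gamma_K(A;x)=\sup_{y\in K}\ip{Ax}{x-y}.
\]
We write $\Gamma_K(x)$ when $A$ is understood. The \emph{mean gap} of a system $A_1,\ldots,A_M$ is $\overline\Gamma(x)=\frac1M\sum_i\Gamma_C(A_i;x)$.
\end{definition}

The gap is nonnegative and vanishes exactly on $VI(A,K)$. Condition (V1) implies that $A$ is $\frac1\alpha$-Lipschitz continuous and that
\begin{equation}\label{eq:two}
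\alpha\|Ax-Ay\|^2\le\Gamma_C(x)+\Gamma_C(y),\quad\forall x,y\in C.
\end{equation}
If $A$ satisfies (V1) and has a zero in $C$, then by \eqref{eq:two} every solution is a zero, so (V2) and (V3) hold.

\begin{definition}\label{def:method}
A \emph{standard problem} consists of $M$ mappings from $C=B$ to $E^*$ which are $1$-inverse strongly monotone and have a common zero in $B$. A \emph{method with $n$ rounds and $P$ processors} chooses $P$ points of $B$ in each round and receives the values of all $M$ mappings at these points. After round $n$ it outputs a point of $B$. Each choice is an arbitrary function of the values received earlier and of a random seed. We only assume that, for each standard problem, the chosen points are weakly measurable functions of the seed.
\end{definition}

\begin{definition}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\psi(0)=0$. We call $A$ \emph{$\psi$-inverse uniformly monotone} if $\ip{Ax-Ay}{x-y}\ge\psi(\|Ax-Ay\|)$ for all $x,y\in C$.
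\end{definition}

Recall that $E$ is \emph{superreflexive} if and only if it has an equivalent uniformly convex norm. We shall use four known results.

\begin{lemma}[\cite{HS}]\label{lem:HS}
If $K$ is a nonempty finite-dimensional compact convex set and $A$ is continuous on $K$, then $VI(A,K)\ne\emptyset$.
\end{lemma}

\begin{lemma}[\cite{Ja}]\label{lem:James}
If $E$ is not superreflexive, then for every $N$ there are $z_1,\ldots,z_N\in B$ and $f_1,\ldots,f_N$ in the unit ball of $E^*$ such that $\ip{f_a}{z_b}=\frac12$ for $a\le b$ and $\ip{f_a}{z_b}=0$ for $a>b$.
\end{lemma}

\begin{lemma}[\cite{Pi,SST}]\label{lem:MD}
If $E$ is superreflexive, there are $q\ge2$ and $c_E>0$ with the following property. For each $n$, mirror descent chooses $x_t\in B$ as a function of $u_1,\ldots,u_{t-1}$ so that $\frac1n\sum_{t=1}^n\ip{u_t}{x_t-y}\le c_En^{-1/q}$ for all $y\in B$ and all $u_1,\ldots,u_n$ in the unit ball of $E^*$.
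\end{lemma}

\begin{lemma}[\cite{Ra}]\label{lem:Ramsey}
For all positive integers $k,l,m$ there is $N$ with the following property. If the $k$-subsets of a set with at least $N$ elements are colored with $l$ colors, then some $m$-subset has all its $k$-subsets of the same color.
\end{lemma}

\section{Convergence analysis}\label{sec:A}

In this section $E$ is an arbitrary Banach space and $C$ has finite diameter $D$.

\begin{theorem}\label{thm:A}
Let $A_1,\ldots,A_M:C\to E^*$ satisfy {\rm(V1)}, let $A=\frac1M\sum_iA_i$, and let $\{x_k\}$ be generated by \eqref{eq:A}. Then
\begin{equation}\label{eq:rate1}
\Gamma_C(A;x_k)\le\frac{4D^2}{\alpha(k+1)},\quad k\ge0,
\end{equation}
and $\{Ax_k\}$ converges strongly in $E^*$. If, in addition, $F=\bigcap_iVI(A_i,C)$ is nonempty, then
\begin{equation}\label{eq:rate2}
\overline\Gamma(x_k)\le\frac{5D^2}{\alpha\sqrt{k+1}},\qquad
\frac1M\sum_{i=1}^M\|A_ix_k-A_iz\|^2\le\frac{4D^2}{\alpha^2(k+1)}\quad\forall z\in F,
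\end{equation}
and every weak cluster point of $\{x_k\}$ belongs to $F$.
\end{theorem}

\begin{proof}
By the convexity of $\|\cdot\|^2$, the mapping $A$ satisfies (V1) with the same $\alpha$. The proof has four steps.

\medskip\noindent\textbf{Step 1.} Claim that, for a convex set $K\subset C$ of diameter $d$, points $x\in K$ and $x'\in K':=\frac12x+\frac12K$, and $0\le t\le\frac12$,
\begin{equation}\label{eq:key}
\Gamma_K(x')\le\tfrac12\Gamma_K(x)+2(1-t)\Gamma_{K'}(x')+\frac{t^2d^2}{4\alpha}.
\end{equation}
Write $x'=\frac12(x+y)$ with $y\in K$, and put
\[
\beta=\sup_{s\in K}\ip{Ax}{y-s}\ge0,\qquad\gamma=\sup_{s\in K}\ip{Ax'}{y-s},\qquad\rho=\|Ax'-Ax\|.
\]
Then $\gamma=2\Gamma_{K'}(x')$ and $\ip{Ax}{x-y}=\Gamma_K(x)-\beta$. Since $x'-y=x-x'=\frac12(x-y)$, condition (V1) gives
\begin{align*}
\Gamma_K(x')&=\ip{Ax'}{x'-y}+\gamma\\
&=\tfrac12\ip{Ax}{x-y}-\ip{Ax'-Ax}{x'-x}+\gamma\\
&\le\tfrac12\Gamma_K(x)+\gamma-\big(\tfrac12\beta+\alpha\rho^2\big).
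\end{align*}
On the other hand $\gamma\le\beta+d\rho$, so that
\[
t\gamma\le t\beta+td\rho\le\tfrac12\beta+\alpha\rho^2+\frac{t^2d^2}{4\alpha}.
\]
Combining the two estimates gives \eqref{eq:key}.

\medskip\noindent\textbf{Step 2.} Claim that, for every nonempty convex $K\subset C$ and every $k\ge0$, any point returned by $H_k(K)$ satisfies
\begin{equation}\label{eq:ind}
\Gamma_K(H_k(K))\le\varepsilon_k\frac{(\diam K)^2}{\alpha},\qquad\varepsilon_k:=\frac{4(k+12)}{(k+6)(k+7)}.
\end{equation}
Let $d=\diam K$. For $k=0$ and $y\in K$ we have
\[
\ip{As}{s-y}\le\ip{Aa}{s-y}+d\|As-Aa\|\le\frac{d^2}{7\alpha}+\frac{d^2}{\alpha}=\varepsilon_0\frac{d^2}{\alpha}.
\]
Suppose that \eqref{eq:ind} holds for some $k$ and all $K$. Let $x=H_k(K)$, $K'=\frac12x+\frac12K$ and $x'=H_k(K')$. The diameter of $K'$ is $d/2$. Hence \eqref{eq:key} with $t=4/(k+8)$ yields
\[
\Gamma_K(x')\le\Big[\Big(1-\frac t2\Big)\varepsilon_k+\frac{t^2}4\Big]\frac{d^2}{\alpha}
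=\Big[\frac{4(k+12)}{(k+7)(k+8)}+\frac4{(k+8)^2}\Big]\frac{d^2}{\alpha}\le\varepsilon_{k+1}\frac{d^2}{\alpha}.
\]

\medskip\noindent\textbf{Step 3.} Claim that \eqref{eq:rate1} holds and that $\{Ax_k\}$ converges.

By induction, $x_k$ is a point returned by $H_k(C)$. Since $\varepsilon_k\le4/(k+1)$, we obtain \eqref{eq:rate1}. By \eqref{eq:two}, $\{Ax_k\}$ is a Cauchy sequence.

\medskip\noindent\textbf{Step 4.} Claim that the assertions about $F$ hold.

Fix $z\in F$ and set
\[
p=\frac1M\sum_i\ip{A_iz}{x_k-z}\ge0,\qquad\sigma^2=\frac1M\sum_i\|A_ix_k-A_iz\|^2 .
\]
By (V1) and Step 2, $p+\alpha\sigma^2\le\ip{Ax_k}{x_k-z}\le\varepsilon_kD^2/\alpha$. This proves the second estimate in \eqref{eq:rate2}. For $y\in C$ we have $\ip{A_iz}{z-y}\le0$, and hence
\[
\ip{A_ix_k}{x_k-y}\le D\|A_ix_k-A_iz\|+\ip{A_iz}{x_k-z}.
\]
Therefore $\overline\Gamma(x_k)\le D\sigma+p\le(\sqrt{\varepsilon_k}+\varepsilon_k)D^2/\alpha$. As $\varepsilon_k\le\min\{8/7,\,4/(k+1)\}$, the first estimate follows.

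Finally, $\ip{A_iy}{x_k-y}\le\Gamma_C(A_i;x_k)\to0$ by monotonicity. Thus a weak cluster point $\bar x\in C$ satisfies $\ip{A_iy}{\bar x-y}\le0$ for all $y\in C$. Replacing $y$ by $\bar x+t(y-\bar x)$, dividing by $t$ and letting $t\to0^+$, we get $\bar x\in VI(A_i,C)$ for each $i$.
\end{proof}

\begin{remark}
With a budget of $n\ge2$ evaluations one takes $k=\lfloor\log_2n\rfloor$, so that $k+1>\log_2n$. For $M=1$ the theorem also says that every inverse strongly monotone variational inequality on a bounded set has approximate solutions, whether or not it has an exact one.
\end{remark}

\begin{remark}
Suppose that $A:E\to E^*$ satisfies (V1) and has a zero $z$ with $\|z\|\le R$. On $C=2RB$ we have $\Gamma_C(x)\ge\ip{Ax}{x-z}+R\|Ax\|\ge R\|Ax\|$. Hence Method A solves the equation $Ax=0$ with the residual $\|Ax_k\|\le64R/(\alpha(k+1))$.
\end{remark}

\section{Optimality of the parallel method}\label{sec:lower}

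Fix an integer $T\ge2$ and put
\[
\Lambda=1+\ln(2T^2),\qquad\Delta=\Big\{w\in\R^T:\ w_j\ge0,\ \sum_jw_j\le1\Big\}.
\]
For $\xi\in\R^T$ let $v_j=\sum_{i\ge j}\xi_i$ and
\[
Q(\xi)=\max\Big\{\max_jv_j^2,\ \frac{\|\xi\|_1^2}{\Lambda}\Big\}.
\]
The hard problems are built from a bounded, strongly monotone mapping on $\Delta$ whose value at the last index of the support exceeds all its earlier values.

\begin{lemma}\label{lem:c}
There is a continuous mapping $c:\Delta\to[0,5]^T$ with the following properties.
\begin{itemize}
\item[i)] If $w,w'\in\Delta$ and $\xi=w-w'$, then $\ip{c(w)-c(w')}{\xi}\ge\frac1{4\Lambda}Q(\xi)+\frac12\big(\sum_j\xi_j\big)^2$.
\item[ii)] If $k$ is the largest index with $w_k>0$, then $c_k(w)\ge c_j(w)+1/T$ for all $j<k$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\omega_j=w_j+T^{-2}$ and $u_j=\sum_{i\ge j}\omega_i$. These numbers lie in $[T^{-2},2]$. On this interval the function $\varphi(s)=s\ln(T^2s)$ satisfies $0\le\varphi(s)\le\Lambda s$, $0\le\varphi'(s)\le\Lambda$ and $\varphi''(s)=1/s$. Define
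\begin{align*}
d_j(w)&=u_j\varphi'(\omega_j)-\sum_{i\le j}\varphi(\omega_i)+\sum_{i\le j}\omega_i\varphi'(u_i)-\varphi(u_j),\\
c_j(w)&=1+\frac{d_j(w)}{4\Lambda}+\Big(\sum_{i<j}w_i+\frac{w_j}2\Big)+\frac{2j}T.
\end{align*}
Each of the four terms of $d_j$ is at most $2\Lambda$ in absolute value, and two of them have each sign. Hence $|d_j|\le4\Lambda$ and $0\le c_j\le5$.

i) The derivative of $d_j$ in the direction $\xi$ is
\[
\dot d_j=v_j\varphi'(\omega_j)+\frac{u_j}{\omega_j}\xi_j-\sum_{i\le j}\varphi'(\omega_i)\xi_i+\sum_{i\le j}\Big(\xi_i\varphi'(u_i)+\frac{\omega_i}{u_i}v_i\Big)-\varphi'(u_j)v_j.
\]
Multiply by $\xi_j$, sum over $j$, and use the identity $\sum_j\xi_j\sum_{i\le j}a_i=\sum_ia_iv_i$. All terms containing $\varphi'$ cancel, and we are left with
\[
S:=\sum_j\xi_j\dot d_j=\sum_j\frac{u_j}{\omega_j}\xi_j^2+\sum_j\frac{\omega_j}{u_j}v_j^2.
\]
With $v_{T+1}=0$, for every $k$ we have
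\[
v_k^2=\sum_{j\ge k}(v_j^2-v_{j+1}^2)=\sum_{j\ge k}(2v_j\xi_j-\xi_j^2)\le2\sum_j|v_j\xi_j|\le S.
\]
Moreover $\omega_j/u_j\le\ln(u_j/u_{j+1})$ for $j<T$, so that $\sum_j\omega_j/u_j\le1+\ln(u_1/u_T)\le\Lambda$. The Cauchy--Schwarz inequality gives $\|\xi\|_1^2\le\Lambda S$. Thus $S\ge Q(\xi)$ at every point of $\Delta$. The linear part of $c$ contributes
\[
\sum_j\xi_j\Big(\sum_{i<j}\xi_i+\frac{\xi_j}2\Big)=\frac12\Big(\sum_j\xi_j\Big)^2.
\]
Integrating along the segment from $w'$ to $w$ proves i).

ii) Let $j<k$. Discarding the nonpositive terms of $d_j-d_k$, including $\varphi(u_k)-\varphi(u_j)$, we find
\[
d_j-d_k\le u_j\varphi'(\omega_j)+\sum_{j<i\le k}\varphi(\omega_i)\le2\Lambda u_j.
\]
Since $w_i=0$ for $i>k$, the linear part of $c_k-c_j$ equals
\[
\frac{w_j}2+\sum_{j<i<k}w_i+\frac{w_k}2\ge\frac12\sum_{i\ge j}w_i\ge\frac{u_j}2-\frac1{2T}.
\]
Therefore $c_k-c_j\ge-\frac{u_j}2+\frac{u_j}2-\frac1{2T}+\frac2T\ge\frac1T$.
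\end{proof}

The mapping $d$ comes from a convex--concave function restricted to the diagonal, in the manner of Rockafellar's monotone operator associated with a saddle function \cite{Rock}. This is the source of the cancellation.

By Lemmas \ref{lem:HS} and \ref{lem:c}, for each $y\in\R^T$ there is a unique point $w=W(y)\in\Delta$ such that
\begin{equation}\label{eq:W}
\ip{c(w)-y}{w'-w}\ge0,\quad\forall w'\in\Delta.
\end{equation}

\begin{lemma}\label{lem:W}
Let $y,y'\in\R^T$, $w=W(y)$ and $\xi=W(y)-W(y')$. Then:
\begin{itemize}
\item[i)] $\ip{\xi}{y-y'}\ge\frac1{4\Lambda}Q(\xi)+\frac12\big(\sum_j\xi_j\big)^2$, and $W(0)=0$.
\item[ii)] If $y_T\ge6$, then $\sum_jw_j=1$ and $\ip wy\ge1$.
\item[iii)] If $y_k<y_j+1/T$ for all $k>j$, then $w_k=0$ for all $k>j$. If $y'$ satisfies the same condition and agrees with $y$ in the first $j$ coordinates, then $W(y')=W(y)$.
\end{itemize}
\end{lemma}

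\begin{proof}
For the inequality in i), add the inequalities \eqref{eq:W} for $y$ and $y'$ and use Lemma \ref{lem:c}. The equality $W(0)=0$ holds because $c\ge0$.

Put $\theta=\max\{0,\max_j(y_j-c_j(w))\}$. By \eqref{eq:W}, $w$ maximizes the linear functional $y-c(w)$ over $\Delta$. Thus $y_j-c_j(w)=\theta$ whenever $w_j>0$, and $\sum_jw_j=1$ if $\theta>0$. If $y_T\ge6$, then $\theta\ge1$, so $y_j\ge1$ on the support of $w$. This proves ii).

Suppose that the last index $k$ of the support exceeds $j$. Then $y_k-c_k(w)=\theta\ge y_j-c_j(w)$, and Lemma \ref{lem:c} gives $y_k\ge y_j+1/T$. This proves the first part of iii). In the second part, $\xi$ and $y-y'$ have disjoint supports, so $\xi=0$ by i).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $E$ be a Banach space which is not superreflexive, let $n,P,M\ge1$, and put $\Lambda=1+\ln(2(n+1)^2)$. Let $L=\Lambda$ if $E$ is an infinite-dimensional space $L^1(\mu)$, for instance $\ell^1$, and let $L=\Lambda^2$ otherwise. For every method with $n$ rounds and $P$ processors there is a standard problem on which, with probability at least $\frac12$, the output $x$ satisfies
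\[
\overline\Gamma(x)\ge\frac{10^{-4}}{L}\quad\text{if }M=1,\qquad\quad
\overline\Gamma(x)\ge\frac{10^{-4}}{\sqrt L}\quad\text{if }M\ge2.
\]
\end{theorem}

\begin{proof}
Put $T=n+1$, and regard the output, repeated $P$ times, as the choice made in round $T$. Let
\[
\delta=\frac1{60T},\qquad\eta=\frac{\delta^2}{4T},\qquad m=\lceil TP/\eta\rceil .
\]
Take $z_b$ and $f_a$, $1\le a,b\le N+1$, as in Lemma \ref{lem:James}; the number $N$ is fixed in Step 3. In $L^1(\mu)$ we make a particular choice: for disjoint sets $I_b$ of finite positive measure, $z_b=1_{I_b}/(2\mu(I_b))$ and $f_a=1_{I_a\cup\cdots\cup I_{N+1}}$. The functional $e^*=f_{N+1}/\|f_{N+1}\|$ has norm one and vanishes at $z_1,\ldots,z_N$.

Let $S_0=\{1,\ldots,N\}$. We call $g_1,\ldots,g_j$ a \emph{nested family} if, for each $i\le j$,
\begin{equation}\label{eq:g}
g_i=\frac1{2m}\Big(\sum_{a\in U_i}f_a-\sum_{a\in V_i}f_a\Big),
\end{equation}
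where $U_i,S_i,V_i$ are nonempty subsets of $S_{i-1}$, $|U_i|=|V_i|=m$, $\max U_i<\min S_i$ and $\max S_i<\min V_i$. Then $\|g_i\|\le1$ and $\ip{g_i}{z_b}=\frac14$ for all $i\le j$ and $b\in S_j$. We proceed in five steps.

\medskip\noindent\textbf{Step 1.} Claim that, for a nested family and $\xi\in\R^T$ supported on the first $j$ indices,
\begin{equation}\label{eq:norm}
\Big\|\sum_i\xi_ig_i\Big\|^2\le\frac L\Lambda\,Q(\xi).
\end{equation}
If $L=\Lambda^2$, this follows from $\|\sum_i\xi_ig_i\|\le\|\xi\|_1$. In $L^1(\mu)$ the function $2g_i$ takes values in $[0,1]$, and it equals $1$ wherever $g_{i+1}\ne0$. Thus at each point the vector $(2g_1,\ldots,2g_j)$ has the form $(1,\ldots,1,\theta,0,\ldots,0)$ with $\theta\in[0,1]$. Consequently
\[
\Big\|\sum_i\xi_ig_i\Big\|\le\frac12\max_k\Big|\sum_{i\le k}\xi_i\Big|\le\max_k|v_k|.
\]

\medskip\noindent\textbf{Step 2.} Claim that every nested family $g_1,\ldots,g_j$, $j\le T$, defines a standard problem $\mathcal P_j$.

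Let $\kappa=1/(336L)$. For $\lambda\in\{0,\pm2\sqrt L\}$ and $1\le i\le T$ put
\[
h_i=g_{\min\{i,j\}}+\lambda e^*,\qquad y_i(x)=7-28\ip{h_i}{x},\qquad A_j^\lambda x=-\kappa\sum_{i=1}^TW_i(y(x))\,h_i .
\]
If $b\in S_j$, then $y(z_b)=0$, so $A_j^\lambda z_b=0$.

Let $x,x'\in B$ and $\xi=W(y(x))-W(y(x'))$. Since $y_i=y_j$ for $i>j$, Lemma \ref{lem:W} iii) shows that $\xi$ is supported on the first $j$ indices. Set $p=\|\sum_i\xi_ig_i\|$ and $q=|\sum_i\xi_i|$. By Lemma \ref{lem:W} i) and \eqref{eq:norm},
\[
\ip{A_j^\lambda x-A_j^\lambda x'}{x-x'}=\frac\kappa{28}\ip\xi{y(x)-y(x')}\ge\frac\kappa{28}\Big(\frac{p^2}{4L}+\frac{q^2}2\Big).
\]
By the Cauchy--Schwarz inequality,
\[
\|A_j^\lambda x-A_j^\lambda x'\|^2\le\kappa^2\big(p+2\sqrt L\,q\big)^2\le12L\kappa^2\Big(\frac{p^2}{4L}+\frac{q^2}2\Big).
\]
As $12L\kappa=1/28$, the mapping $A_j^\lambda$ is $1$-inverse strongly monotone.

For $M=1$ let $\mathcal P_j$ consist of $A_j^0$. For $M\ge2$ let it consist of $\lceil M/2\rceil$ copies of $A_j^{2\sqrt L}$ and $\lfloor M/2\rfloor$ copies of $A_j^{-2\sqrt L}$.

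\medskip\noindent\textbf{Step 3.} Claim that there is a nested family $g_1,\ldots,g_T$ with the following property. Let $X_1$ be the list of points chosen in round $1$. For $i\ge2$, let $X_i$ be the list chosen in round $i$ when the method is applied to $\mathcal P_{i-1}$. Then, with probability at least $\frac12$,
\begin{equation}\label{eq:good}
|\ip{g_j}{x}|\le\delta\quad\text{for all }1\le i\le j\le T\text{ and }x\in X_i.
\end{equation}

Suppose that $g_1,\ldots,g_{j-1}$ have been chosen. They determine the random lists $X_1,\ldots,X_j$. For $a,b\in S_{j-1}$ put
\[
G(a,b)=\mathbb E\sum_{i\le j}\sum_{x\in X_i}\ip{f_a}x\ip{f_b}x\in[-TP,TP].
\]
By Lemma \ref{lem:Ramsey} there are $G_0\in[-TP,TP]$ and $S\subset S_{j-1}$ such that $|G(a,b)-G_0|\le\eta$ for all distinct $a,b\in S$. Here $S$ can be given any prescribed size, provided that $|S_{j-1}|$ exceeds a bound depending only on that size, $T$ and $P$. Let $U_j$ and $V_j$ be the first and the last $m$ elements of $S$, and let $S_j$ be the rest. We fix $N=N(T,P)$ so large that $T$ such steps leave $S_T$ nonempty.

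The coefficients in \eqref{eq:g} have sum $0$, their absolute values have sum $1$, and their squares have sum $1/(2m)$. Subtracting $G_0$ from all the entries $G(a,b)$, we therefore obtain
\[
\mathbb E\sum_{i\le j}\sum_{x\in X_i}\ip{g_j}x^2\le\eta+\frac{TP}m\le\frac{\delta^2}{2T}.
\]
Markov's inequality and a union bound over $j$ prove the claim. For the rest of the proof we fix a seed for which \eqref{eq:good} holds.

\medskip\noindent\textbf{Step 4.} Claim that the method, applied to $\mathcal P_T$, chooses the lists $X_1,\ldots,X_T$.

Let $x\in X_i$ and $k\ge i$. The vector $y(x)$ that defines $A_k^\lambda x$ satisfies $|y_l-y_i|\le56\delta<1/T$ for $l>i$, and its first $i$ coordinates do not depend on $k$. By Lemma \ref{lem:W} iii),
\begin{equation}\label{eq:same}
A_k^\lambda x=A_i^\lambda x\quad\text{for all }x\in X_i\text{ and }k\ge i.
\end{equation}
We show by induction on $j$ that the first $j$ lists are $X_1,\ldots,X_j$ for every problem $\mathcal P_k$ with $k\ge\max\{1,j-1\}$. This is clear for $j=1$. If it holds for some $j<T$, then by \eqref{eq:same} all problems $\mathcal P_k$ with $k\ge j$ return the same values in the first $j$ rounds. They therefore lead to the same list in round $j+1$. Taking $k=j$ shows that this list is $X_{j+1}$.

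\medskip\noindent\textbf{Step 5.} Claim that the output $x\in X_T$ has the stated gap for $\mathcal P_T$.

Let $z=z_b$ with $b\in S_T$. If $M=1$, then $y_T(x)\ge7-28\delta\ge6$. By Lemma \ref{lem:W} ii),
\[
\overline\Gamma(x)\ge\ip{A_T^0x}{x-z}=\frac\kappa{28}\ip{W(y(x))}{y(x)}\ge\frac1{9408L}.
\]
If $M\ge2$, choose $\lambda=\pm2\sqrt L$ with $\lambda\ip{e^*}x\le0$. Again $y_T(x)\ge6$, so the coordinates of $W(y(x))$ have sum $1$. Hence $\|A_T^\lambda x\|\ge\kappa(2\sqrt L-1)$. By monotonicity, $\ip{A_T^\lambda x}x\ge\ip{A_T^\lambda x}z=-\kappa/4$. Since $L>3$,
\[
\Gamma_B(A_T^\lambda;x)=\|A_T^\lambda x\|+\ip{A_T^\lambda x}x\ge\kappa\Big(2\sqrt L-\frac54\Big)\ge\frac1{336\sqrt L}.
\]
At least a third of the $M$ mappings equal $A_T^\lambda$, so $\overline\Gamma(x)\ge1/(1008\sqrt L)$.
\end{proof}

Let $e_n(E,M)$ be the infimum of the numbers $\varepsilon$ for which some method with $n$ rounds and finitely many processors achieves $\overline\Gamma(x)\le\varepsilon$, with probability greater than $\frac12$, on every standard problem with $M$ mappings.

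\begin{corollary}\label{cor:main}
\leavevmode
\begin{itemize}
\item[i)] For $n\ge2$ and $M\ge2$, with absolute constants,
\[
\sup_Ee_n(E,1)\asymp e_n(\ell^1,1)\asymp\frac1{\log n},\qquad
\sup_Ee_n(E,M)\asymp e_n(\ell^1,M)\asymp\frac1{\sqrt{\log n}}.
\]
\item[ii)] If $E$ is superreflexive, then $e_n(E,1)=O(n^{-\sigma})$ for some $\sigma>0$. Otherwise
\[
\frac{c}{\log^2n}\le e_n(E,1)\le\frac{16}{\log_2n},\quad n\ge2,
\]
where $c>0$ is an absolute constant.
\end{itemize}
\end{corollary}

\begin{proof}
Everything except the superreflexive case follows from Theorems \ref{thm:A} and \ref{thm:lower}. For a standard problem we have $\|Ax\|\le2$ on $B$. Apply Lemma \ref{lem:MD} with $u_t=\frac12Ax_t$, and let $\bar x$ be the average of the points $x_t$. By monotonicity, $\ip{Ay}{\bar x-y}\le2c_En^{-1/q}$ for all $y\in B$. Taking $y=\bar x+\tau(s-\bar x)$ with $s\in B$ and $0<\tau\le1$ gives
\[
\ip{A\bar x}{\bar x-s}\le\frac{2c_En^{-1/q}}{\tau}+4\tau.
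\]
The choice $\tau=n^{-1/(2q)}$ completes the proof.
\end{proof}

\section{An iterative method for inverse uniformly monotone mappings}\label{sec:B}

Step 2 of the proof of Theorem \ref{thm:A} depends on the quadratic scaling in (V1). A different argument shows that convergence survives up to, but not including, the cube. In the next theorem an \emph{admissible problem} consists of a Banach space $E$, a nonempty bounded closed convex set $C\subset E$, and a bounded $\psi$-inverse uniformly monotone mapping $A:C\to E^*$. Such a mapping is uniformly continuous, so Method B is well defined by Lemma \ref{lem:HS}.

\begin{theorem}\label{thm:B}
The following statements are equivalent:
\begin{itemize}
\item[i)] $\limsup_{t\to0^+}\psi(t)/t^3=\infty$;
\item[ii)] for every admissible problem, any sequence generated by \eqref{eq:B} satisfies $\Gamma_C(x_n)\to0$;
\item[iii)] for every admissible problem, $\inf_{x\in C}\Gamma_C(x)=0$.
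\end{itemize}
If i) holds and $\|x\|,\|Ax\|\le R$ on $C$, then the number of indices $n$ with $\Gamma_C(x_n)>\varepsilon$ is bounded in terms of $\psi$, $R$ and $\varepsilon$ alone.
\end{theorem}

\begin{proof}
Clearly ii) implies iii). The implication from iii) to i) is proved in Section \ref{sec:example}. It remains to deduce the last assertion from i), since that assertion implies ii).

We may assume $R\ge1$. Replacing $C$, $A$, $\psi$ by $C/R$, $R^{-1}A(R\,\cdot)$, $R^{-2}\psi(R\,\cdot)$, we reduce to $R=1$. Then $\psi(\|Ax-Ay\|)\le2\|x-y\|$. Hence
\[
\|Ax-Ay\|\le\omega(\|x-y\|)
\]
for a nondecreasing function $\omega$ which depends only on $\psi$ and tends to $0$ at $0$.

Call $n$ \emph{bad} if $n\ge2/\varepsilon$ and $\Gamma_C(x_n)>\varepsilon$. Suppose that, for some $\varepsilon>0$, there are admissible problems and runs of \eqref{eq:B} with arbitrarily many bad indices. Put $\eta=\psi(\varepsilon/8)$. We reach a contradiction in four steps.

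\medskip\noindent\textbf{Step 1.} Claim that, if $n<m$ are bad and $x\in K_n$, then
\begin{equation}\label{eq:descent}
\max\{\ip{Ax}{x-x_n},\ip{Ax}{x-x_m}\}\ge\eta.
\end{equation}
Since $s_n\in K_m$, for every $y\in C$ we have
\[
\ip{Ax_m}{x_m-y}\le\ip{Ax_m}{s_n-y}\le2\|Ax_m-Ax_n\|+\varepsilon/2.
\]
Thus $\|Ax_m-Ax_n\|\ge\varepsilon/4$, and so $\|Ax-Ax_l\|\ge\varepsilon/8$ for some $l\in\{n,m\}$. As $x\in K_l$ and $x_l\in VI(A,K_l)$, we get $\ip{Ax}{x-x_l}\ge\ip{Ax-Ax_l}{x-x_l}\ge\eta$.

\medskip\noindent\textbf{Step 2.} For a set $I$ of $k$ indices write $\bar x_I=\frac1k\sum_{i\in I}x_i$, and put $\delta_k=1/k+\omega(2/k)$. Claim that for every $k$ there are a run, a set $S$ of $2k+2$ bad indices, and numbers $b_0,\ldots,b_k\in[-1,1]$ such that
\begin{equation}\label{eq:hom}
\big|\ip{A\bar x_I}{x_j}-b_{l}\big|\le\delta_k,\qquad l=|\{i\in I:\ i\le j\}|,
\end{equation}
for all $k$-subsets $I\subset S$ and all $j\in S$.

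Color each set $Z=\{j_0<\cdots<j_k\}$ of bad indices by the vector with entries $\ip{A\bar x_{Z\setminus\{j_l\}}}{x_{j_l}}$, $0\le l\le k$, rounded to multiples of $1/k$. For a run with enough bad indices, Lemma \ref{lem:Ramsey} gives a set $S'$ of size $4k+4$ on which the color is a fixed vector $(b_0,\ldots,b_k)$. Then \eqref{eq:hom} holds with error $1/k$ whenever $I\subset S'$ and $j\in S'\setminus I$.

Let $S$ consist of the elements of $S'$ in even positions. If $j\in I\subset S$, replace $j$ in $I$ by its predecessor in $S'$. This does not change $l$, and it moves $\bar x_I$ by at most $2/k$. The claim follows.

\medskip\noindent\textbf{Step 3.} Claim that there is a continuous function $h:[0,1]\to\R$ such that $\int_0^1h\ge h(1)+\eta$ and
\begin{equation}\label{eq:h}
\int_s^t\big(2h(\tau)-h(s)-h(t)\big)\,d\tau\ge\psi(|h(t)-h(s)|),\quad0\le s<t\le1.
\end{equation}

Let $I$ be the first $k$ elements of $S$. Applying \eqref{eq:descent} to $\bar x_I$ and two later elements of $S$, and using \eqref{eq:hom}, we get
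\begin{equation}\label{eq:d1}
\frac1k\sum_{l=1}^kb_l-b_k\ge\eta-2\delta_k.
\end{equation}
Next let $0\le p<q\le k$. Choose from $S$, in increasing order, a set $I_0$ of $p$ indices, a set $U$ of $q-p$ indices, one index $j$, a set $V$ of $q-p$ indices, and a set $I_1$ of $k-q$ indices. Put $I=I_0\cup U\cup I_1$, $I'=I_0\cup V\cup I_1$ and $u=A\bar x_I-A\bar x_{I'}$. Evaluating $u$ at $x_j$ gives
\begin{equation}\label{eq:d2}
|b_q-b_p|-2\delta_k\le\|u\|\le\omega\big(2(q-p)/k\big).
\end{equation}
Up to an error $2\delta_k$, the values of $u$ at the points indexed by $U$ are $b_l-b_p$, and those at the points indexed by $V$ are $b_q-b_l$, where $l=p+1,\ldots,q$. Hence
\begin{equation}\label{eq:d3}
\psi(\|u\|)\le\ip u{\bar x_I-\bar x_{I'}}\le\frac1k\sum_{l=p+1}^q(2b_l-b_p-b_q)+4\delta_k.
\end{equation}
For each $k$ define $h_k(t)=b_{\lceil kt\rceil}$. These functions are bounded by $1$, and by \eqref{eq:d2} they are equicontinuous up to errors that tend to $0$. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a continuous function $h$. Passing to the limit in \eqref{eq:d1}--\eqref{eq:d3} proves the claim.

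\medskip\noindent\textbf{Step 4.} Claim that \eqref{eq:h} forces $h$ to be constant.

First, $h$ is concave. Otherwise it lies strictly below one of its chords at some point. On a maximal interval $(s,t)$ where this happens, $h$ agrees with the chord at both ends, so the left side of \eqref{eq:h} is negative, which is impossible.

Consequently $h$ has a second-order Taylor expansion at almost every $s\in(0,1)$. At such a point the left side of \eqref{eq:h} is $O((t-s)^3)$ as $t\to s^+$. Suppose that $h'(s)\ne0$. Then $|h(t)-h(s)|$ is comparable to $t-s$ and takes all small positive values. Hence $\psi(\tau)=O(\tau^3)$ as $\tau\to0^+$, contrary to i). So $h'=0$ almost everywhere, and the continuous concave function $h$ is constant.

This contradicts $\int_0^1h\ge h(1)+\eta$ and completes the proof.
\end{proof}

\section{An example}\label{sec:example}

Take $E=\ell^1$ and $C=\{x\in\ell^1:\ x_j\ge0,\ \sum_jx_j=1\}$. For $x\in C$ let $F_x:[0,\infty)\to[0,1]$ be the piecewise linear function with $F_x(0)=0$ and $F_x(j)=x_1+\cdots+x_j$. Define $A:C\to\ell^\infty$ by
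\[
(Ax)_j=-\int_{j-1}^jF_x(t)^2\,dt,\quad j=1,2,\ldots
\]
Then $\ip{Ax}y=-\int_0^\infty F_x^2F_y'\,dt$ for all $x,y\in C$.

Put $H=F_x-F_y$. This function vanishes at $0$ and at infinity, and $|H'|\le(F_x+F_y)'$. Integration by parts gives
\begin{align*}
\ip{Ax-Ay}{x-y}&=-\int_0^\infty(F_x+F_y)HH'\,dt=\frac12\int_0^\infty H^2(F_x+F_y)'\,dt\\
&\ge\frac12\int_0^\infty H^2|H'|\,dt\ge\frac13\|H\|_\infty^3.
\end{align*}
Since $\|Ax-Ay\|\le\min\{1,2\|H\|_\infty\}$, we conclude that
\[
\ip{Ax-Ay}{x-y}\ge\frac1{24}\|Ax-Ay\|^3.
\]
On the other hand, $\ip{Ax}x=-\frac13$ and $\inf_j(Ax)_j=-1$. Therefore
\[
\Gamma_C(x)=\frac23\quad\text{for every }x\in C.
\]

Now suppose that condition i) of Theorem \ref{thm:B} fails, say $\psi(t)\le at^3$ for $0\le t\le t_0$. Choose $\theta\in(0,t_0]$ with $24a\theta^2\le1$. The mapping $\theta A$ is bounded and $\psi$-inverse uniformly monotone, and its gap is identically $2\theta/3$. Thus iii) fails too, and the proof of Theorem \ref{thm:B} is complete.

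\section{Conclusions}

Inverse strong monotonicity alone allows a variational inequality on a bounded convex set to be solved approximately, at a rate independent of the Banach space. The best such rate is $1/\log n$ for one inequality and $1/\sqrt{\log n}$ for a consistent system. Method A attains both, and neither additional processors nor randomization can improve them. Uniform convexity, up to renorming, is exactly what is needed for a polynomial rate. The cube is the exact limit to which the square in (V1) can be relaxed.

The estimates concern the gaps and the values $A_ix_k$; we do not claim that the points $x_k$ converge in norm. For non-superreflexive spaces other than $L^1(\mu)$, such as $c_0$, we have only located the optimal rate for one inequality between $1/\log^2n$ and $1/\log n$. The optimal rates for $\psi(t)=t^r$ with $2<r<3$ also remain to be found.

\end{document}
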